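# Riemannian Alternating Descent Ascent Finds Global Minimizers above a Sharp Threshold on Its Proximal Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian alternating descent ascent (RADA) framework of Xu, Jiang, Liu, and So finds stationary points of nonconvex-linear minimax problems. Its dual proximal parameter $\beta$ only worsens their complexity bound, yet it is set very large in practice. We show that a large $\beta$ yields global optimality. For bilinear problems with a saddle point over an arbitrary compact set, we identify a sharp threshold above which the projected gradient version of RADA attains the global minimum from every initial point. We compute the threshold for the Grassmann manifold and for positive semidefinite matrices of fixed trace and bounded rank. Under strict complementarity, RADA finds an $\varepsilon$-global minimizer within $\mathcal O(\varepsilon^{-1})$ iterations, using iterates whose rank never exceeds that of the solution. For almost all data, the convergence is linear. The closest earlier guarantees for rank-truncated projections require a warm start. Lastly, we show that no schedule for the smoothing parameter can replace the proximal term.

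## 1. Introduction

We study minimax problems of the form
$$\min_{x\in\mathcal M}\ \max_{y\in\mathcal E_2}\ \{F(x,y):=\langle c,x\rangle+\langle\mathcal Ax,y\rangle-h(y)\}.\tag{1}$$
Here $\mathcal M$ is a nonempty compact subset of a Euclidean space $\mathcal E_1$, typically a submanifold, $\mathcal A:\mathcal E_1\to\mathcal E_2$ is linear, and $h$ is proper, closed, and convex with a compact domain. Thus (1) minimizes the convex function $\Phi:=\max_yF(\cdot,y)$ over a nonconvex set. Its *relaxation* minimizes $\Phi$ over $\operatorname{conv}\mathcal M$, and is *tight* if the two optimal values agree.

Problem (1) is the bilinear case of the class for which Xu, Jiang, Liu, and So [1] designed RADA. Their method decreases the value function
$$\Phi_k(x):=\max_y\Big\{F_k(x,y):=F(x,y)-\frac\lambda2\|y\|^2-\frac{\beta_k}2\|y-y_k\|^2\Big\}\tag{2}$$
and then moves $y_k$ to the maximizer. Their analysis treats the proximal term as a summable error, so their complexity bound grows with $\beta_1$. Nevertheless, their experiments use very large values of $\beta_1$, and RADA often returns lower objective values than its competitors. A stationarity guarantee cannot account for this. We therefore ask: *does a large proximal parameter change which stationary point RADA finds?*

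### 1.1. Motivating Applications

For integers $1\le r\le s<d$, define the following sets of symmetric $d\times d$ matrices:
$$\mathcal F:=\{X\mid 0\preceq X\preceq I,\ \operatorname{tr}X=r\},\qquad\mathcal M_s:=\{X\in\mathcal F\mid\operatorname{rank}X\le s\}.$$
The set $\mathcal M_r$ is the Grassmann manifold $\mathcal G(d,r)$, and $\operatorname{conv}\mathcal M_s=\mathcal F$. A projection onto $\mathcal M_s$ needs only $s$ leading eigenpairs.

1. **Sparse spectral clustering (SSC).** Given a graph Laplacian $L$, one minimizes $\langle L,X\rangle+\mu\|X\|_1$ over $\mathcal G(d,r)$ [1, 2]. Here $\mathcal A$ is the identity and $h$ is the indicator function of a box.

2. **Fair principal component analysis (FPCA).** Given group covariance matrices $C_1,\dots,C_m$, one maximizes $\min_i\langle C_i,X\rangle$ over $\mathcal G(d,r)$. Here $(\mathcal AX)_i=-\langle C_i,X\rangle$ and $h$ is the indicator function of the simplex. The problem is NP-hard in general [3].

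3. **Low-rank semidefinite programming (SDP).** Consider minimizing $\langle c,X\rangle$ subject to $\mathcal AX=b\in\mathbb R^m$, $\operatorname{tr}X=1$, and $X\succeq0$. Suppose that it has a solution of rank at most $s$. An exact penalty formulation is (1) with $r=1$, $\mathcal M=\mathcal M_s$, and $h(y)=\langle b,y\rangle$ on a ball whose interior contains a dual solution.

### 1.2. Related Works

Work on nonconvex minimax and nonsmooth manifold problems has concentrated on stationarity. RADA finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-3})$ iterations [1]. More recent single-loop methods appear in [4, 5], and the optimal deterministic oracle complexities in the Euclidean nonconvex-concave setting are determined in [6]. Guarantees of this kind do not distinguish global from local minimizers.

Global guarantees for nonconvex low-rank methods usually need extra rank or a well-conditioned objective. For smooth SDPs with generic cost, the Burer–Monteiro factorization has no spurious second-order critical points once its rank exceeds about $\sqrt{2m}$ [7]. Waldspurger and Waters [8] showed that this order is necessary even when the solution is unique and has rank one. Iterative hard thresholding converges globally under restricted isometry or restricted strong convexity [9, 10]. We assume neither.

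The works closest to ours replace a convex projection by a nonconvex one inside a first-order method. Grussler and Giselsson [11] proved local convergence of nonconvex splitting methods when a convex relaxation is tight. The fixed points of the convex and nonconvex Douglas–Rachford iterations are compared in [12]. Garber and Kaplan [13, 14] obtained an $\mathcal O(\varepsilon^{-1})$ bound for the rank-truncated extragradient method under strict complementarity and generalizations of it. Smooth problems on $\mathcal G(d,r)$ are treated in [15]. These convergence results require an initial point near a solution, where the two projections agree. The truncated primal-dual method of [16] instead raises the rank when necessary.

The relaxation can also be solved from any initial point using few eigenvectors per iteration, for example by conditional gradient methods [17] or spectral bundle methods [18]. These methods aggregate primal matrices of growing rank or sketch them, and bundle methods solve a small SDP at each step. Our subject is the unmodified nonconvex iteration.

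**Table 1.** Guarantees for methods with low-rank iterates when the relaxation has a solution of rank $p$.

| Method | Rank | Initial point | Guarantee |
|---|---|---|---|
| RADA on $\mathcal G(d,p)$ [1] | $p$ | arbitrary | stationary, $\mathcal O(\varepsilon^{-3})$ |
| Burer–Monteiro [7, 8] | about $\sqrt{2m}$ | arbitrary | global, for generic cost |
| Nonconvex splitting [11] | $p$ | near a solution | global |
| Truncated extragradient [13, 14] | $p$ | near a solution | global, $\mathcal O(\varepsilon^{-1})$ |
| RADA [this paper] | $p$ | arbitrary | global, $\mathcal O(\varepsilon^{-1})$, generically linear |

The last three rows assume a spectral gap at the solution.

### 1.3. Our Contributions

- We attach a *critical stepsize* to each saddle point of (1). Above it, RADA attains the global minimum from every initial point. Below it, there is a problem with the same set, solution, and optimal gradient on which RADA can stall (Theorems 3.1–3.3).

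- We bound the critical stepsize of $\mathcal M_s$ by an explicit eigenvalue formula, which is exact for the Grassmann manifold and for SDP (Theorem 4.1). For a strictly complementary SDP with solution $X^*$, dual slack $S$, and $s=\operatorname{rank}X^*$, the resulting threshold is
$$\beta=\|\mathcal A\|^2\,\frac{\lambda_{\max}(X^*)}{\lambda^+_{\min}(S)},$$
where $\lambda^+_{\min}$ denotes the smallest positive eigenvalue. This gives the $\mathcal O(\varepsilon^{-1})$ complexity of [13, 14] without a warm start.

- We prove that, for almost all data, the threshold is finite at the rank of the solution and the convergence is linear (Theorem 4.2). On the Grassmann manifold, when the saddle point is unique and strictly complementary, the summable schedule of [1] also leads to the global minimum once $\beta_1$ is large (Theorem 4.3).

- We exhibit a problem with $2^n$ local minimizers that RADA solves from every initial point. Without the proximal term, the success probability from a random initial point is at most $(4/5)^n$ under every smoothing schedule (Proposition 5.1).

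### 1.4. Organization

Section 2 states the algorithm and the tools we need. Section 3 treats general compact sets, and Section 4 treats low-rank matrices. Section 5 compares RADA with smoothing and with ADMM. Section 6 concludes.

## 2. Notation and Preliminaries

Let $\operatorname{proj}_{\mathcal M}(z)$ be the set of nearest points to $z$ in $\mathcal M$. Matrices carry the Frobenius norm, and $\|\mathcal A\|$ is the operator norm. Put
$$g(y):=c+\mathcal A^\top y,\qquad\Phi^*:=\min_{\mathcal M}\Phi,\qquad D:=\operatorname{diam}\mathcal M,$$
$$R:=\max_{y\in\operatorname{dom}h}\|y\|,\qquad\Lambda:=\max_{y\in\operatorname{dom}h}\|g(y)\|.$$
The function $\Phi$ is $\Lambda$-Lipschitz, and $\partial\Phi(x)=\{g(y)\mid y\in\arg\max F(x,\cdot)\}$.

A pair $(x^*,y^*)\in\mathcal M\times\operatorname{dom}h$ is a *saddle point* if
$$F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)\qquad\text{for all }x\in\mathcal M,\ y\in\mathcal E_2.$$
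By the minimax theorem, one exists exactly when the relaxation is tight. Given a saddle point, we write $g^*:=g(y^*)$ and
$$G(x):=\langle g^*,x-x^*\rangle=F(x,y^*)-\Phi^*.$$
The function $G$ is affine and satisfies
$$0\le G\le\Phi-\Phi^*\quad\text{on }\operatorname{conv}\mathcal M.\tag{3}$$

We analyze RADA-PGD [1, Algorithm 2] with one inner step. With $a=1$, this is the update used for SSC in [1].

> **Algorithm 1 (RADA-PGD for problem (1)).** Choose $x_1\in\mathcal M$, $y_1\in\operatorname{dom}h$, a positive number $a\ge\|\mathcal A\|$, and $\lambda,\beta_k\ge0$ with $\sigma_k:=\lambda+\beta_k>0$. Set $\zeta_k:=\sigma_k/a^2$. For $k=1,2,\dots$, compute
> $$\begin{aligned}y_{k+\frac12}&=\operatorname{prox}_{h/\sigma_k}\big((\mathcal Ax_k+\beta_ky_k)/\sigma_k\big),\\ x_{k+1}&\in\operatorname{proj}_{\mathcal M}(z_k),\quad\text{where }z_k:=x_k-\zeta_kg(y_{k+\frac12}),\\ y_{k+1}&=\operatorname{prox}_{h/\sigma_k}\big((\mathcal Ax_{k+1}+\beta_ky_k)/\sigma_k\big).\end{aligned}$$

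A *run* is any sequence so generated, with arbitrary initial point and tie-breaking. *Constant parameters* means $\lambda=0$ and $\beta_k\equiv\beta$, so that $\zeta_k\equiv\zeta=\beta/a^2$.

The function $F_k(x,\cdot)$ is $\sigma_k$-strongly concave. Its maximizers for $x=x_k$ and $x=x_{k+1}$ are $y_{k+\frac12}$ and $y_{k+1}$, respectively. Hence $\Phi_k$ has a $(\|\mathcal A\|^2/\sigma_k)$-Lipschitz gradient, and its linearization at $x_k$ is $F_k(\cdot,y_{k+\frac12})$. This gives
$$\Phi_k(x_{k+1})\le F_k(x_{k+1},y_{k+\frac12})+\frac{\|\mathcal A\|^2}{2\sigma_k}\|x_{k+1}-x_k\|^2.\tag{4}$$
Since $x_{k+1}$ minimizes the right-hand side below over $\mathcal M$, we also have
$$\Phi_k(x_{k+1})\le F_k(x,y_{k+\frac12})+\frac1{2\zeta_k}\|x-x_k\|^2\qquad\forall x\in\mathcal M.\tag{5}$$
Strong concavity gives, for every $y\in\operatorname{dom}h$,
$$F(x_{k+1},y)\le\Phi_k(x_{k+1})+\frac{\beta_k}2\big(\|y_k-y\|^2-\|y_{k+1}-y\|^2\big)+\frac{\lambda R^2}2.\tag{6}$$

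We use three published results.

**Fact 2.1** (Fan and Theobald; [21, Theorem 1.2.1]). *If symmetric matrices $X,Z$ have nonincreasingly ordered eigenvalues $\chi_j,\nu_j$, then $\langle X,Z\rangle\le\sum_j\chi_j\nu_j$. Equality holds exactly when one orthonormal basis diagonalizes both in this order.*

In particular, if $P$ is an orthogonal projector of rank $s$, then $\langle Z,P\rangle$ is at least the sum of the $s$ smallest eigenvalues of $Z$.

**Fact 2.2** (Drusvyatskiy and Lewis [22]). *Let $f$ be a proper closed convex function. For almost every $c$, the function $f_c:=f+\langle c,\cdot\rangle$ has at most one minimizer $x$, and $0$ lies in the relative interior of $\partial f_c(x)$.*

**Fact 2.3** (Mignot; [23, Theorem 12.65]). *A maximal monotone operator $\mathcal S$ with full domain is differentiable almost everywhere. In particular, for almost every $v$, the set $\mathcal S(v)$ is a singleton $\{w\}$, and there is $\kappa$ such that $\|w'-w\|\le\kappa\|v'-v\|$ for all $v'$ near $v$ and $w'\in\mathcal S(v')$.*

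## 3. Global Convergence of RADA-PGD

### 3.1. The Critical Stepsize

If $\mathcal M$ is convex, then $\langle z-x,x^*-x\rangle\le0$ whenever $x$ is the projection of $z$. For nonconvex sets this inequality fails. We measure its failure against $G$.

**Definition 3.1.** Let $x^*$ minimize $\langle g^*,\cdot\rangle$ over $\mathcal M$. The *critical stepsize* $\zeta^*=\zeta^*(\mathcal M,x^*,g^*)$ is the least $\zeta\ge0$ such that
$$\langle z-x,x^*-x\rangle\le\zeta\,\langle g^*,x-x^*\rangle\qquad\forall z\in\mathcal E_1,\ x\in\operatorname{proj}_{\mathcal M}(z).\tag{7}$$
If no such $\zeta$ exists, we set $\zeta^*=+\infty$.

This is a relative of the concavity coefficient of Liu and Barber [10], who compare the same inner product with $\|x-x^*\|^2$. Comparing it with $G$ requires no curvature of the objective and allows $G$ to vanish on a whole face.

The inequality $\|z-x\|\le\|z-x^*\|$ is equivalent to $\langle z-x,x^*-x\rangle\le\frac12\|x-x^*\|^2$. Consequently, for $\delta>0$,
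$$G(x)\ge\frac\delta2\|x-x^*\|^2\ \text{ on }\mathcal M\quad\Longrightarrow\quad\zeta^*\le\frac1\delta.\tag{8}$$

### 3.2. Iteration Complexity

Throughout this subsection, $(x^*,y^*)$ is a saddle point with $\zeta^*<+\infty$. Define
$$e_k:=\frac{\langle z_k-x_{k+1},x^*-x_{k+1}\rangle}{\zeta_k},\qquad\Delta_k:=\frac{\beta_k}2\|y_{k+\frac12}-y_k\|^2+\frac{a^2-\|\mathcal A\|^2}{2\sigma_k}\|x_{k+1}-x_k\|^2.$$
The next lemma follows the usual analysis of convex primal-dual methods [19, 20], except that it keeps the projection error $e_k$.

**Lemma 3.1.** *For every $k$ and $y\in\operatorname{dom}h$,*
$$\begin{aligned}F(x_{k+1},y)-\Phi^*+\Delta_k\le{}&e_k+\frac1{2\zeta_k}\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\big)\\&+\frac{\beta_k}2\big(\|y_k-y\|^2-\|y_{k+1}-y\|^2\big)+\frac{\lambda R^2}2.\end{aligned}\tag{9}$$
*Moreover, $e_k\le(\zeta^*/\zeta_k)G(x_{k+1})$.*

*Proof.* Since $F_k$ is affine in $x$ and $F(x^*,\cdot)\le\Phi^*$,
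$$F_k(x_{k+1},y_{k+\frac12})\le\Phi^*-\frac{\beta_k}2\|y_{k+\frac12}-y_k\|^2+\langle g(y_{k+\frac12}),x_{k+1}-x^*\rangle.$$
Writing $\zeta_kg(y_{k+\frac12})=(x_k-x_{k+1})+(x_{k+1}-z_k)$, we see that the last term equals
$$e_k+\frac1{2\zeta_k}\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2-\|x_{k+1}-x_k\|^2\big).$$
Combining this with (4) and (6) gives (9). The bound on $e_k$ is (7). ∎

Thus the error caused by nonconvexity shrinks as the stepsize grows. The proximal term permits a large stepsize without moving the saddle point.

**Theorem 3.1.** *Let $\{\beta_k\}$ be monotone and $\theta\in[0,1)$. Let $J$ be a set of $n$ consecutive indices on which $\zeta^*\le\theta\zeta_k$. Then, on every run, the average $\bar x:=\frac1n\sum_{k\in J}x_{k+1}$ satisfies*
$$(1-\theta)\big(\Phi(\bar x)-\Phi^*\big)+\frac1n\sum_{k\in J}\Delta_k\le\frac1n\Big(\frac{D^2}{2\min_J\zeta_k}+2R^2\max_J\beta_k\Big)+\frac{\lambda R^2}2.\tag{10}$$

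*Proof.* If $w_k\ge0$ is monotone and $0\le u_k\le\bar u$, summation by parts gives $\sum_Jw_k(u_k-u_{k+1})\le\bar u\max_Jw_k$. Average (9) over $J$ with $y\in\arg\max F(\bar x,\cdot)$, and apply this estimate to both differences. By Lemma 3.1 and (3), the average of the $e_k$ is at most $\theta G(\bar x)\le\theta(\Phi(\bar x)-\Phi^*)$. Rearranging gives (10). ∎

Apart from the factor $1-\theta$, this is the bound one obtains for convex $\mathcal M$. Section 4 shows how to return $\bar x$ to $\mathcal M_s$ at the cost of a constant factor. We next consider the iterates themselves.

**Theorem 3.2.** *Consider constant parameters with $\zeta>\zeta^*$, and put*
$$E_k:=\frac1{2\zeta}\|x_k-x^*\|^2+\frac\beta2\|y_k-y^*\|^2.$$
*Every run satisfies*
$$E_{k+1}+(1-\zeta^*/\zeta)\,G(x_{k+1})+\Delta_k\le E_k,\tag{11}$$
*and the following hold.*

*(a) If $x^*$ is the only zero of $G$ on $\mathcal M$, then $x_k\to x^*$.*

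*(b) If $a>\|\mathcal A\|$, then $\sum_k(\Phi(x_k)-\Phi^*)^2<+\infty$. In particular, every limit point of $\{x_k\}$ is a global minimizer.*

*Proof.* Taking $y=y^*$ in (9) gives (11). Hence $G(x_k)$ and $\Delta_k$ are summable, and (a) follows by compactness.

If $a>\|\mathcal A\|$, then $\|x_{k+1}-x_k\|$ and $\|y_{k+\frac12}-y_k\|$ are square summable. So is $\|y_{k+1}-y_k\|$, because nonexpansiveness of the proximal mapping gives $\|y_{k+1}-y_{k+\frac12}\|\le\|\mathcal A\|\|x_{k+1}-x_k\|/\beta$. Taking $y\in\arg\max F(x_{k+1},\cdot)$ in (9) and using (3), we get
$$(1-\zeta^*/\zeta)\big(\Phi(x_{k+1})-\Phi^*\big)\le\frac D\zeta\|x_{k+1}-x_k\|+2R\beta\|y_{k+1}-y_k\|.$$
This proves (b). ∎

Under the growth condition in (8), part (a) extends to any number of inner steps when $\zeta>1/\delta$. Further steps only decrease $\Phi_k$, so (5) and (6) remain valid. Applied with $x=x^*$ and $y=y^*$, they give
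$$\delta\|x_{k+1}-x^*\|^2+\beta\|y_{k+1}-y^*\|^2\le\zeta^{-1}\|x_k-x^*\|^2+\beta\|y_k-y^*\|^2,$$
so $\|x_k-x^*\|^2$ is summable.

### 3.3. Sharpness

The next theorem shows that the threshold cannot be lowered and that tightness cannot be dropped.

**Theorem 3.3.** *Consider constant parameters.*

*(a) Let $x^*$ minimize $\langle g^*,\cdot\rangle$ over a compact set $\mathcal M$, and let $0<\zeta<\zeta^*(\mathcal M,x^*,g^*)$. There is a problem (1) on $\mathcal M$, with a saddle point $(x^*,y^*)$ satisfying $g(y^*)=g^*$, on which some run with stepsize $\zeta$ stays forever at a nonoptimal point.*

*(b) For any problem (1), if $\{x_k\}$ converges on some run, then $\Phi^*-\min_{\operatorname{conv}\mathcal M}\Phi\le D^2/(2\zeta)$.*

*Proof.* (a) Choose $z$ and $x'\in\operatorname{proj}_{\mathcal M}(z)$ that violate (7). After moving $z$ slightly toward $x'$, the violation persists and the projection is unique. With $g':=(x'-z)/\zeta$, the violation reads
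$$\langle g',x'-x^*\rangle>\langle g^*,x'-x^*\rangle\ge0.$$
Take $F(x,y)=\langle y,x-x^*\rangle$, with $y$ restricted to the segment $[g^*,g']$. Then $(x^*,g^*)$ is a saddle point and $\Phi^*=0$. The point $g'$ maximizes $F(x',\cdot)$, and $\Phi(x')>0$. Since $x'-\zeta g'=z$, the run started at $(x',g')$ is constant.

(b) By (5), $\Phi_k(x_{k+1})\le F(x,y_{k+\frac12})+D^2/(2\zeta)$ for all $x\in\mathcal M$, and hence for all $x\in\operatorname{conv}\mathcal M$. Averaging (6) therefore gives
$$\Phi\Big(\frac1n\sum_{k=1}^nx_{k+1}\Big)\le\min_{\operatorname{conv}\mathcal M}\Phi+\frac{D^2}{2\zeta}+\frac{2\beta R^2}n.$$
If $\{x_k\}$ converges, the averages tend to a point of $\mathcal M$, where $\Phi\ge\Phi^*$. ∎

## 4. Low-Rank Problems

In this section $\mathcal M=\mathcal M_s$, and we write $X_k,Z_k$ for $x_k,z_k$.

### 4.1. Verification of Condition (7)

Let $X^*\in\mathcal M_s$ have rank $p$ and minimize $\langle g^*,\cdot\rangle$ over $\mathcal M_s$, hence over $\mathcal F$. By Fact 2.1, there is an orthonormal basis $\{u_j\}$ with
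$$X^*=\sum_{j\le p}\xi_ju_ju_j^\top,\quad\xi_1\ge\dots\ge\xi_p>0,\qquad g^*=\sum_{j\le d}\gamma_ju_ju_j^\top,\quad\gamma_1\le\dots\le\gamma_d.$$
Optimality forces $\xi_j=1$ whenever $\gamma_j<\gamma_p$, since otherwise weight could be moved from $u_p$ to $u_j$. Put $\delta_j:=\gamma_{p+j}-\gamma_p$ and
$$S:=\sum_{j\le d-p}\delta_ju_{p+j}u_{p+j}^\top,\qquad U:=\sum_{j\le p}(\gamma_p-\gamma_j)u_ju_j^\top.$$
Then $g^*=\gamma_pI+S-U$, and so
$$G(X)=\langle S,X\rangle+\langle U,I-X\rangle\ge\langle S,X\rangle\qquad\forall X\in\mathcal F.\tag{12}$$

*Strict complementarity* means $\delta_1>0$. On the Grassmann manifold, (12) gives
$$G(X)\ge\delta_1\langle I-X^*,X\rangle=\frac{\delta_1}2\|X-X^*\|^2,$$
so (8) applies. For an SDP with $p\ge2$, however, $G$ vanishes on a face of positive dimension and (8) gives nothing. The following lemma covers both cases.

**Lemma 4.1.** *Let $X\in\operatorname{proj}_{\mathcal M_s}(Z)$, and let $t$ be the $s$-th largest eigenvalue of $X$. There is an orthogonal projector $P$ of rank $s$ such that $PX=X$, $X\succeq tP$, and*
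$$\langle Z-X,X'-X\rangle\le t\,\langle I-P,X'\rangle\qquad\forall X'\in\mathcal F.$$

*Proof.* The set $\mathcal M_s$ is invariant under orthogonal conjugation. By Fact 2.1, we may write $Z=\sum_j\nu_jv_jv_j^\top$ and $X=\sum_j\chi_jv_jv_j^\top$, with both sequences nonincreasing.

The vector $(\chi_1,\dots,\chi_s)$ is the projection of $(\nu_1,\dots,\nu_s)$ onto $\{\chi\in[0,1]^s\mid\sum_j\chi_j=r\}$. Hence there is $\omega$ with
$$\chi_j=\operatorname{proj}_{[0,1]}(\nu_j-\omega),\qquad j\le s.$$
If $\chi_s=1$, we may take $\omega=\nu_s-1$. In every case, $\nu_s-\omega\le\chi_s=t$.

Let $P:=\sum_{j\le s}v_jv_j^\top$ and $\chi_j':=v_j^\top X'v_j\in[0,1]$. Since $X$ and $X'$ have the same trace,
$$\langle Z-X,X'-X\rangle=\sum_{j=1}^d(\nu_j-\omega-\chi_j)(\chi_j'-\chi_j).$$
The terms with $j\le s$ are nonpositive by the projection inequality for $[0,1]$. For $j>s$, the term equals $(\nu_j-\omega)\chi_j'\le t\chi_j'$. ∎

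The factor $t$ appears both in this upper bound and in the lower bound $G(X)\ge t\langle S,P\rangle$. It therefore cancels, however far $X$ is from $X^*$.

**Theorem 4.1.** *With the convention that a zero denominator gives $+\infty$,*
$$\zeta^*(\mathcal M_s,X^*,g^*)\le\hat\zeta:=\max_{1\le i\le\min\{p,\,d-s\}}\ \frac{\xi_1+\dots+\xi_i}{\delta_1+\dots+\delta_{s-p+i}}.\tag{13}$$
*Equality holds if $r=1$ or $s=r$. Moreover, $\hat\zeta\le\xi_1/(\gamma_{s+1}-\gamma_p)$, with equality when $s=p$.*

*Proof.* For the upper bound, we may assume $\hat\zeta<+\infty$. The eigenvalues of $X^*+\hat\zeta S$ are $\xi_1,\dots,\xi_p$ and $\hat\zeta\delta_1,\dots,\hat\zeta\delta_{d-p}$. A choice of $s$ of them omits $i$ of the $\xi_j$, where $0\le i\le\min\{p,d-s\}$, and includes $s-p+i$ of the others. Its sum is at least
$$r-(\xi_1+\dots+\xi_i)+\hat\zeta(\delta_1+\dots+\delta_{s-p+i})\ge r.$$
By Fact 2.1, every projector $P$ of rank $s$ thus satisfies $\langle I-P,X^*\rangle\le\hat\zeta\langle S,P\rangle$. For $X\in\operatorname{proj}_{\mathcal M_s}(Z)$, Lemma 4.1 and (12) now give
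$$\langle Z-X,X^*-X\rangle\le t\langle I-P,X^*\rangle\le\hat\zeta\langle S,tP\rangle\le\hat\zeta\langle S,X\rangle\le\hat\zeta\,G(X).$$
This proves (13).

The $i$-th numerator in (13) is at most $i\xi_1$, and the $i$-th denominator is at least $i(\gamma_{s+1}-\gamma_p)$. When $s=p$, both bounds are attained at $i=1$. This proves the last assertion.

It remains to treat the equality cases in (13). For every projector $P$ of rank $s$, the matrix $X=(r/s)P$ has minimal norm in $\mathcal M_s$. It is therefore a projection of $Z=0$, and
$$\langle Z-X,X^*-X\rangle=\frac rs\langle I-P,X^*\rangle.$$
If $r=1$, then $U=0$. Taking $P$ to project onto the span of $u_{i+1},\dots,u_{i+s}$ shows that $\zeta^*$ is at least the $i$-th ratio in (13). If $s=r$, take $P$ to project onto the span of $u_1,\dots,u_{r-1},u_{r+1}$. The inner product is then $1$, while $G(X)=\delta_1$. ∎

Extra rank lowers the threshold, since $\hat\zeta\le r/((s-p+1)\delta_1)$. It also weakens strict complementarity to the condition $\gamma_{s+1}>\gamma_p$.

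We can now bound the number of iterations needed to find a feasible, nearly optimal point.

**Corollary 4.1.** *Suppose that (1) has a saddle point with $\delta:=\gamma_{s+1}-\gamma_p>0$. Fix $\rho\ge0$ and $\bar\beta\ge2a^2/\delta$. Run $2n$ iterations with $\beta_k=\beta_1/k^\rho$, where $\beta_1=\bar\beta(2n)^\rho$. Let $\hat X$ be a projection of $\bar X:=\frac1n\sum_{k=n+1}^{2n}X_{k+1}$ onto $\mathcal M_s$. Then, from every initial point,*
$$\Phi(\hat X)-\Phi^*\le\Big(1+\frac{2\Lambda}\delta\Big)\Big(\frac{2ra^2/\bar\beta+2^{\rho+2}\bar\beta R^2}n+\lambda R^2\Big).$$

*Proof.* Let $\tau$ be the sum of the $d-s$ smallest eigenvalues of $\bar X$. By Fact 2.1, (12), and (3),
$$\tau\le\sum_{j>s}u_j^\top\bar Xu_j\le\frac{\Phi(\bar X)-\Phi^*}\delta.$$
Since $s\ge r$, we can move this weight onto the $s$ largest eigenvalues without any of them exceeding $1$. Hence $\|\hat X-\bar X\|\le2\tau$ and $\Phi(\hat X)\le\Phi(\bar X)+2\Lambda\tau$. Now apply Theorem 3.1 with $\theta=1/2$, using $\zeta^*\le1/\delta$ and $D^2\le2r$. ∎

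With $\lambda=\mathcal O(\varepsilon)$, an $\varepsilon$-global minimizer is thus found in $\mathcal O(\varepsilon^{-1})$ iterations. The corollary covers constant parameters as well as the exponents $\rho>1$ used in [1]. Forming $\bar X$ requires storing a matrix of higher rank. Theorem 3.2 and the results below concern only the low-rank iterates.

### 4.2. Generic Problems

**Theorem 4.2.** *Fix $\mathcal A$, $h$, $r$, and $a>\|\mathcal A\|$, and consider constant parameters.*

*(a) For almost every $c$, the relaxation has a unique solution $X^*$, and there is $\beta^*<+\infty$ with the following property. For every $s\ge\operatorname{rank}X^*$ and $\beta>\beta^*$, every run on $\mathcal M_s$ satisfies $X_k\to X^*$.*

*(b) Replace $h$ by $h+\langle b,\cdot\rangle$. For almost every $(c,b)$, the conclusion of (a) holds, the saddle point $(X^*,y^*)$ of the relaxation is unique and strictly complementary, and each such run converges to it at a linear rate.*

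*Proof.* We may assume $p<d$, since otherwise the assertions about runs and strict complementarity are vacuous.

(a) Apply Fact 2.2 to $h^*\circ\mathcal A$ plus the indicator function of $\mathcal F$. For almost every $c$, the minimizer $X^*$ is unique and $0$ lies in the relative interior of
$$\mathcal C:=\partial\Phi(X^*)+N_{\mathcal F}(X^*),$$
where $N_{\mathcal F}$ denotes the normal cone. Let $W$ be the projector onto $\ker X^*$. Since $-W\in N_{\mathcal F}(X^*)$, we have $-W\in\mathcal C$, and hence $\eta W\in\mathcal C$ for some $\eta>0$. Thus some $y^*\in\arg\max F(X^*,\cdot)$ satisfies
$$\langle g(y^*),X-X^*\rangle\ge\eta\langle W,X\rangle\qquad\forall X\in\mathcal F.$$
So $(X^*,y^*)$ is a saddle point. Taking $X=X^*+\xi_p(u_{p+1}u_{p+1}^\top-u_pu_p^\top)$ gives $\delta_1\ge\eta$. Theorems 4.1 and 3.2(b) yield the claim with $\beta^*=a^2\xi_1/\delta_1$.

(b) The operator
$$T(X,y):=\big(\mathcal A^\top y+N_{\mathcal F}(X)\big)\times\big(\partial h(y)-\mathcal AX\big)$$
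is maximal monotone with bounded domain, so $T^{-1}$ has full domain. The saddle points of the relaxation form the set $T^{-1}(-c,-b)$. By Fact 2.3, for almost every $(c,b)$ the saddle point is unique and
$$\|(X,y)-(X^*,y^*)\|\le\kappa\|v\|\quad\text{for all sufficiently small }v\in T(X,y)+(c,b).\tag{14}$$
The saddle point depends continuously on $(c,b)$ on the set where it is unique, so the condition $\delta_1>0$ is measurable there. By the proof of (a) and Fubini's theorem, it holds for almost every $(c,b)$. Fix such data. As in (a), $X_k\to X^*$.

We first show that $y_k\to y^*$. Let $\bar y$ be a limit point. Since $\Delta_k\to0$, passing to the limit in Algorithm 1 shows that $\bar y$ maximizes $F(X^*,\cdot)$ and that $X^*\in\operatorname{proj}_{\mathcal M_s}(X^*-\zeta g(\bar y))$. Lemma 4.1 and (12) give
$$-\zeta\langle g(\bar y),X-X^*\rangle\le\langle W,X\rangle\le G(X)/\delta_1\qquad\forall X\in\mathcal F.$$
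Hence $(X^*,y^*+\eta(\bar y-y^*))$ is a saddle point for small $\eta>0$. Uniqueness gives $\bar y=y^*$.

Next, we show that the rank constraint is eventually inactive. Since $Z_k\to X^*-\zeta g^*$, for large $k$ the nonincreasing eigenvalues $\nu_j$ of $Z_k$ satisfy $\nu_j-\nu_{p+1}>\xi_j$ for all $j\le p$. The eigenvalues of $\operatorname{proj}_{\mathcal F}(Z_k)$ have the form $\operatorname{proj}_{[0,1]}(\nu_j-\omega)$. If the $(p+1)$-st were positive, the first $p$ would be at least $\xi_1,\dots,\xi_p$, and the trace would exceed $r$. Thus $\operatorname{proj}_{\mathcal F}(Z_k)$ lies in $\mathcal M_s$ and equals $X_{k+1}$.

For large $k$, the optimality conditions of the two updates therefore give
$$v_k:=\Big(\frac{X_k-X_{k+1}}\zeta+\mathcal A^\top(y_{k+1}-y_{k+\frac12}),\ \beta(y_k-y_{k+1})\Big)\in T(X_{k+1},y_{k+1})+(c,b).$$
As in the proof of Theorem 3.2, $\|v_k\|^2=\mathcal O(\Delta_k)$. By (14) and (11), there is a constant $C$ such that $E_{k+1}\le C\Delta_k\le C(E_k-E_{k+1})$ for large $k$. Hence $E_{k+1}\le\frac C{C+1}E_k$. ∎

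For the MaxCut SDP, [8] gives a positive-measure set of costs with rank-one solutions on which the Burer–Monteiro factorization has spurious second-order critical points at rank nearly $\sqrt{2m}$. By Theorem 4.2(a), RADA-PGD solves almost all of these instances with rank-one iterates.

### 4.3. Summable Proximal Parameters

The schedule $\beta_k=\beta_1/k^\rho$ of [1] eventually falls below the threshold. We show that RADA does not lose the global minimizer afterward, provided that the saddle point is unique.

**Theorem 4.3.** *Let $\mathcal M=\mathcal G(d,r)$ and $\rho>1$. Suppose that (1) has a unique saddle point and that $\delta:=\gamma_{r+1}-\gamma_r>0$. There is $B$ with the following property. For each $\beta_1\ge B$ and all sufficiently small $\lambda>0$, every run with $\beta_k=\beta_1/k^\rho$ satisfies*
$$\limsup_{k\to\infty}\Phi(X_k)\le\Phi^*+\frac{\lambda R^2}2.$$

*Proof.* For $X\in\mathcal G(d,r)$ and a symmetric matrix $H$, define
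$$\operatorname{gap}(X,H):=\min_{w\in\ker X,\ \|w\|=1}w^\top Hw-\max_{u\in\operatorname{range}X,\ \|u\|=1}u^\top Hu.$$
This function is continuous and equals $\delta$ at $(X^*,g^*)$. We need two observations.

(i) Suppose that $\operatorname{gap}(X,H)>0$. By the Courant–Fischer theorem, the $r$-th and $(r+1)$-st largest eigenvalues of $X-\zeta H$ differ by more than $1$ for every $\zeta>0$. Its projections onto $\mathcal F$ and $\mathcal G(d,r)$ therefore coincide. If $H$ also commutes with $X$, then $X$ minimizes $\langle H,\cdot\rangle$ over $\mathcal F$.

(ii) Write $[\cdot,\cdot]$ for the commutator. If $X^j\to X^*$, $[g(y^j),X^j]\to0$, and $\Phi(X^j)-F(X^j,y^j)\to0$, then $y^j\to y^*$. Indeed, any limit point $\bar y$ maximizes $F(X^*,\cdot)$, and $g(\bar y)$ commutes with $X^*$. By (i), the points of the segment $[y^*,\bar y]$ near $y^*$ form saddle points with $X^*$. Hence $\bar y=y^*$.

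In Steps 1 and 2 we take $\lambda=0$. Limits there are taken as $\beta_1\to\infty$, uniformly over runs. Put
$$V_k:=\|y_k-y^*\|^2+\frac{a^2}{\beta_k^2}\|X_k-X^*\|^2.$$

*Step 1: above the threshold.* Let $\bar\beta:=2a^2/\delta$ and $n:=\lfloor(\beta_1/\bar\beta)^{1/\rho}/2\rfloor$. On $J=\{n+1,\dots,2n\}$ we have $\bar\beta\le\beta_k\le2^\rho\bar\beta$. By (10) and (3), the sum $\sum_J(G(X_{k+1})+\Delta_k)$ is bounded independently of $\beta_1$ and of the run. Hence some $k_0\in J$ satisfies
$$G(X_{k_0})+G(X_{k_0+1})+\Delta_{k_0}=\mathcal O(1/n).$$
For $k=k_0$, it follows that $X_k,X_{k+1}\to X^*$ and $y_{k+\frac12}-y_k\to0$. Since $X_{k+1}$ commutes with $Z_k$,
$$[g(y_{k+\frac12}),X_{k+1}]=[X_k,X_{k+1}]/\zeta_k\to0,$$
and so $[g(y_{k+\frac12}),X_k]\to0$ as well. The optimality of $y_{k+\frac12}$ gives
$$\Phi(X_k)-F(X_k,y_{k+\frac12})\le2R\beta_k\|y_{k+\frac12}-y_k\|\to0.$$
By (ii), $V_{k_0}\to0$.

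*Step 2: crossing the threshold.* Nonexpansiveness gives $\|y_{k+\frac12}-y^*\|\le\sqrt{2V_k}$. For $k\ge k_0$, we also have $\|X_k-X^*\|\le2^\rho\bar\beta\sqrt{V_k}/a$. By (i), there is $\bar V>0$, independent of $\beta_1$, such that $k\ge k_0$ and $V_k\le\bar V$ imply $e_k\le0$. In that case, (9) with $y=y^*$ and $G\ge\frac\delta2\|\cdot-X^*\|^2$ yields
$$V_{k+1}\le\max\Big\{1,\ \frac{(1+1/k)^{2\rho}}{1+\delta\beta_k/a^2}\Big\}V_k.\tag{15}$$
Since $(1+1/k)^{2\rho}\le1+4^\rho/k$, the factor in (15) equals $1$ while $k\beta_k\ge C_0:=4^\rho a^2/\delta$.

Fix $\eta\in(0,C_0)$. Let $k_1$ and $k_2$ be the first indices with $k\beta_k<C_0$ and $k\beta_k<\eta$, respectively. For large $\beta_1$ we have $k_0<k_1$, and
$$k_2/k_1\le1+(C_0/\eta)^{1/(\rho-1)}.$$
The product of the factors in (15) over $k_0\le k<k_2$ is at most $(k_2/k_1)^{2\rho}$, which is bounded independently of $\beta_1$. By induction, $V_k\le\bar V$ throughout this range for large $\beta_1$, and $V_{k_2}\to0$. Thus there is $B=B(\eta)$ such that, for $\beta_1\ge B$, every run satisfies
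$$\Phi(X_{k_2})<\Phi^*+\eta,\qquad\sum_{k\ge k_2}\beta_k\le\frac{\rho\eta}{\rho-1}.\tag{16}$$

*Step 3: the tail.* Fix $\beta_1\ge B$. Then (16) holds on every run for all sufficiently small $\lambda\in(0,\eta]$. Otherwise, by compactness and closedness of the updates, the first $k_2$ iterates of violating runs with $\lambda\to0$ would have a subsequential limit that violates (16) for $\lambda=0$.

Let $\Psi(X):=\max_y\{F(X,y)-\frac\lambda2\|y\|^2\}$. Then
$$\Psi-2\beta_kR^2\le\Phi_k\le\Psi,\qquad\Phi-\lambda R^2/2\le\Psi\le\Phi.$$
By (5), $\Psi(X_{k+1})\le\Psi(X_k)+\mu_k+2\beta_kR^2$, where
$$\mu_k:=\min_{X\in\mathcal M}\Big\{\langle g(y_{k+\frac12}),X-X_k\rangle+\frac{\|X-X_k\|^2}{2\zeta_k}\Big\}\le0.$$
Summation shows that $\mu_k\to0$. With (16), it also gives $\Phi(X_k)\le\Phi^*+C_1\eta$ for $k\ge k_2$, where $C_1$ depends only on $R$ and $\rho$.

Let $\tilde X$ be a limit point of $\{X_k\}$, and let $\tilde y$ be the maximizer defining $\Psi(\tilde X)$. Along the corresponding subsequence, $y_{k+\frac12}\to\tilde y$. Since $\mu_k\to0$, the matrix $\tilde X$ is a projection of $\tilde X-\lambda a^{-2}g(\tilde y)$, so it commutes with $g(\tilde y)$. Moreover,
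$$\frac\delta2\|\tilde X-X^*\|^2\le C_1\eta,\qquad\Phi(\tilde X)-F(\tilde X,\tilde y)\le\frac{\eta R^2}2.$$
By (ii), we have $\operatorname{gap}(\tilde X,g(\tilde y))>0$ if $\eta$ was chosen small enough, depending only on the problem and $\rho$. Since $\Psi$ is convex and $\nabla\Psi(\tilde X)=g(\tilde y)$, observation (i) shows that $\tilde X$ minimizes $\Psi$ over $\mathcal F$. Therefore
$$\Phi(\tilde X)\le\Psi(X^*)+\lambda R^2/2\le\Phi^*+\lambda R^2/2.\qquad∎$$

The constant $B$ does not depend on the target accuracy.

For FPCA, the perturbation $(c,b)$ in Theorem 4.2(b) amounts to replacing $C_i$ by $C_i-c+b_iI/r$. By Fubini's theorem, the hypotheses of Theorem 4.3 hold for almost every tuple $(C_1,\dots,C_m)$ whose relaxation is tight. For SSC, zero entries of $X^*$ can make the multiplier nonunique. Theorem 4.3 then does not apply, but Corollary 4.1 and Theorem 4.2(a) do not need uniqueness of the multiplier.

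## 5. Connections with Existing Algorithms

### 5.1. Connection between RADA and Smoothing

For $\beta_k\equiv0$, RADA becomes a smoothing method [1, Section 5.1]. A large $\lambda$ also permits a large stepsize, so one might expect a suitable sequence $\lambda_k$ to have the same effect as a large $\beta$. The following example rules this out.

Let $\mathcal M$ be the product of $n$ unit circles, with blocks $(u_i,v_i)$. Take $a=1$ and
$$F(x,y)=\sum_{i=1}^n\Big(\frac34u_i+y_i'(u_i-2)+y_i''v_i\Big),\qquad y=(y',y'')\in[-1,1]^{2n}.$$
On $\mathcal M$ we have $\Phi=\sum_i(2-u_i/4+|v_i|)$. The $2^n$ points with blocks $(\pm1,0)$ are strict local minimizers. The global minimizer $x^*$ has all blocks equal to $(1,0)$.

**Proposition 5.1.** *For this problem, the following hold.*

*(a) With constant parameters and $\beta>4$, every run satisfies $x_k\to x^*$.*

*(b) Let $\beta_k\equiv0$, and replace $\lambda$ by any positive sequence $\{\lambda_k\}$, possibly chosen adaptively. If $x_1$ is uniform on $\mathcal M$, then $\inf_k\Phi(x_k)\ge\Phi^*+7/16$ with probability at least $1-(4/5)^n$. If $\lambda_1\ge3$, then from every initial point all blocks equal $(-1,0)$ for $k\ge2$.*

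*Proof.* (a) The multiplier with blocks $(-1,0)$ forms a saddle point with $x^*$, and $G(x)=\frac18\|x-x^*\|^2$ on $\mathcal M$. Apply (8) and Theorem 3.2(a).

(b) A step with parameter $\lambda$ maps a block $(u,v)$ to the normalization of
$$(z',z'')=\Big(\min\Big\{u+\frac\lambda4,\ 2-\frac{3\lambda}4\Big\},\ \operatorname{sign}(v)\max\{|v|-\lambda,0\}\Big).$$
If $\lambda\ge3$, the result is $(-1,0)$. Now let $\lambda<3$ and $u\le-3/4$, so that $z'<0$. If $\lambda\ge|v|$, the result is again $(-1,0)$. Otherwise, since $|v|\le|u|$,
$$\frac{|z''|}{|z'|}\le\frac{|v|-\lambda}{|u|-\lambda/4}\le\frac{|v|}{|u|}.$$
Hence the arc $\{u\le-3/4\}$ is invariant for every $\lambda$, and $(-1,0)$ is fixed. This arc covers more than one fifth of the circle. A block in it contributes at least $7/16$ to $\Phi-\Phi^*$. ∎

### 5.2. Connection between RADA and Nonconvex ADMM

RADA is closely related to ADMM [1, Section 5.2], and the critical stepsize governs that method too. Consider ADMM with penalty $1/\zeta$ for minimizing $\Phi(q)$ subject to $q=x\in\mathcal M$. Its Douglas–Rachford form is
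$$x_k\in\operatorname{proj}_{\mathcal M}(w_k),\qquad q_k=\operatorname{prox}_{\zeta\Phi}(2x_k-w_k),\qquad w_{k+1}=w_k+q_k-x_k.\tag{17}$$

**Proposition 5.2.** *If (1) has a saddle point with $\zeta^*<\zeta$, then (17) satisfies $\Phi(x_k)\to\Phi^*$ for every $w_1$.*

*Proof.* Put $w^*:=x^*-\zeta g^*$ and $g_k:=(2x_k-w_k-q_k)/\zeta\in\partial\Phi(q_k)$. By (7) and the monotonicity of $\partial\Phi$,
$$\alpha_k:=\langle w_k-x_k+\zeta g^*,x_k-x^*\rangle+\zeta\langle g_k-g^*,q_k-x^*\rangle\ge(\zeta-\zeta^*)G(x_k).$$
Expanding gives $\alpha_k=\langle w_k-w^*,x_k-q_k\rangle-\|x_k-q_k\|^2$. Hence
$$\|w_{k+1}-w^*\|^2=\|w_k-w^*\|^2-\|x_k-q_k\|^2-2\alpha_k.$$
So $\{w_k\}$ is bounded, $x_k-q_k\to0$, and $G(x_k)\to0$. Finally,
$$\zeta(\Phi(q_k)-\Phi^*)\le\zeta\langle g_k,q_k-x^*\rangle=\langle w_k-x_k,x^*-x_k\rangle+o(1)\le\zeta^*G(x_k)+o(1).$$
The claim follows because $\Phi$ is Lipschitz and $\Phi(x_k)\ge\Phi^*$. ∎

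This is a global counterpart, for problem (1), of the local result in [11]. Standard nonconvex analyses such as [24] obtain stationarity from a large penalty. Here a small penalty gives global optimality.

## 6. Concluding Remarks

We have shown that the proximal parameter of RADA affects which stationary point the method finds. Above a sharp threshold, the error of the nonconvex projection is absorbed by the Lagrangian gap, and RADA-PGD attains the global minimum from every initial point. On the Grassmann manifold, Theorems 3.3(b) and 4.2(a) give a dichotomy for almost every cost and all large constant $\beta$. If the relaxation is tight, the primal iterates of every run converge to the global minimizer. Otherwise, those of no run converge.

Our results concern bilinear problems and exact projections. They do not cover the Riemannian gradient version of RADA, the Stiefel formulation of FPCA, or sparse PCA, so they bear on only part of the experiments in [1]. It remains open whether a similar threshold exists for these from almost every initial point, and whether Theorem 4.3 holds without uniqueness of the multiplier.

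## References

[1] M. Xu, B. Jiang, Y.-F. Liu, A. M.-C. So. A Riemannian alternating descent ascent algorithmic framework for nonconvex-linear minimax problems on Riemannian manifolds. arXiv:2409.19588, 2024.

[2] C. Lu, J. Feng, Z. Lin, S. Yan. Nonconvex sparse spectral clustering by alternating direction method of multipliers and its convergence analysis. *AAAI*, 2018.

[3] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

[4] W. Si, Z. Deng, W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.

[5] A single-loop projected method for nonconvex–concave minimax optimization on compact manifolds. arXiv:2612.16635, 2026.

[6] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.

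[7] N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.

[8] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.* 30, 2020.

[9] P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. *NIPS*, 2010.

[10] H. Liu, R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Inf. Inference* 9, 2020.

[11] C. Grussler, P. Giselsson. Local convergence of proximal splitting methods for rank constrained problems. *IEEE CDC*, 2017.

[12] C. Grussler, A. Rantzer, P. Giselsson. Low-rank optimization with convex constraints. *IEEE Trans. Automat. Control* 63, 2018.

[13] D. Garber, A. Kaplan. Low-rank extragradient method for nonsmooth and low-rank matrix optimization problems. *NeurIPS*, 2021.

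[14] D. Garber, A. Kaplan. Low-rank extragradient methods for scalable semidefinite optimization. arXiv preprint, 2024.

[15] R. Fisher, D. Garber. Local linear convergence of gradient methods for subspace optimization via strict complementarity. *NeurIPS*, 2022.

[16] M. Souto, J. D. Garcia, Á. Veiga. Exploiting low-rank structure in semidefinite programming by approximate operator splitting. *Optimization* 71, 2022.

[17] A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, V. Cevher. Scalable semidefinite programming. *SIAM J. Math. Data Sci.* 3, 2021.

[18] L. Ding, B. Grimmer. Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates. *SIAM J. Optim.* 33, 2023.

[19] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.

[20] P. Chen, J. Huang, X. Zhang. A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions. *Fixed Point Theory Appl.*, 2016.

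[21] J. M. Borwein, A. S. Lewis. *Convex Analysis and Nonlinear Optimization*, 2nd ed. Springer, 2006.

[22] D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.

[23] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[24] G. Li, T. K. Pong. Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159, 2016.
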